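\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\noindent{\large\textbf{On the Skitovich--Darmois theorem for groups with one circle subgroup: a short proof and a correction}}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} Let $X$ be a second countable locally compact Abelian group which contains a circle $\T$ but no torus $\T^2$, and let $\delta$ be a topological automorphism of $X$. Let $\xi_1,\xi_2$ be independent $X$-valued random variables with non-vanishing characteristic functions, such that $\xi_1+\xi_2$ and $\xi_1+\delta\xi_2$ are independent. A theorem of Feldman and Myronyuk makes two assertions about the distributions of $\xi_j$. If $\delta|_\T=-I$, they are convolutions of Gaussian distributions with signed measures on $\Z(2)\subset\T$. If $\delta|_\T=I$, they are Gaussian. We give a short proof of the first assertion for every such $X$, and of the second when the connected component of zero of $X$ has finite dimension. We show by an explicit example that without this restriction the second assertion is false. The proof rests on Cram\'er's theorem on the real line and Liouville's theorem.

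\bigskip

\noindent\textbf{1. Introduction}

\bigskip

\noindent By the classical theorem of Skitovich and Darmois, finitely many independent real random variables are Gaussian as soon as two linear forms in them, with all coefficients nonzero, are independent. Ghurye and Olkin obtained the same conclusion for random vectors and invertible matrix coefficients (see \cite[Ch.~3]{KLR}). On a locally compact Abelian group the natural coefficients are topological automorphisms. An account of this theory is given in \cite{Fbook}, and recent references can be found in \cite{F26}.

All locally compact groups below are Abelian and second countable. A subgroup topologically isomorphic to $\T=\{z\in\mathbb{C}:|z|=1\}$ will be called a \emph{circle}. The basic result is due to Feldman.

\medskip

\textbf{Theorem A} (\cite{F03}). \textit{Suppose that a locally compact group $X$ has no circles. If two linear forms in finitely many independent $X$-valued random variables with non-vanishing characteristic functions are independent, and their coefficients are topological automorphisms, then the variables are Gaussian.}

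\medskip

The next case is that of groups which contain $\T$ but not $\T^2$. Two distinct circles generate a copy of $\T^2$, so these are the groups with exactly one circle. We identify it with $\T$. Every topological automorphism acts on it as $I$ or $-I$, where $I$ is the identity. For two variables it is enough to study the forms
$$L_1=\xi_1+\xi_2,\qquad L_2=\xi_1+\delta\xi_2.$$
Indeed, given $\alpha_1\xi_1+\alpha_2\xi_2$ and $\beta_1\xi_1+\beta_2\xi_2$, one takes $\alpha_j\xi_j$ as new variables and applies $\alpha_1\beta_1^{-1}$ to the second form.

The group $\T$ itself was treated by Baryshnikov, Eisenberg and Stadje \cite{BES}, and its products with $\R$ or with a solenoid by Feldman and Myronyuk \cite{FM11}. The main theorem of their later paper \cite{FM18} reads as follows. (We refer throughout to the arXiv version.)

\medskip

\textbf{Statement B} (\cite[Theorem 3]{FM18}). \textit{Let $X=\R^a\times K\times\T$, where the group $K$ is compact, connected and has no circles, and let $\delta$ be a topological automorphism of $X$. Suppose that $\xi_1,\xi_2$ are independent, that their distributions $\mu_1,\mu_2$ have non-vanishing characteristic functions, and that $L_1,L_2$ are independent. For $\delta|_\T=-I$, each $\mu_j$ is the convolution of a Gaussian distribution with a signed measure on $\Z(2)=\{\pm1\}\subset\T$. For $\delta|_\T=I$, each $\mu_j$ is Gaussian.}

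\medskip

Statement B cannot be proved as it stands: there is a counterexample with $\delta|_\T=I$ and $\dim K=\infty$ (Theorem 2). We give a short proof of all its other cases, namely $\delta|_\T=-I$ with arbitrary $K$, and $\delta|_\T=I$ with $\dim K<\infty$ (Theorem 1). In the exceptional case we prove that $\mu_1*\mu_2$ and the images of $\mu_j$ in $X/\T$ are still Gaussian. Connectedness of $X$ is not needed.

The argument of \cite{FM18} carries the random variables and the automorphism over to $\R^b\times\T$ or $\R^{\aleph_0}\times\T$ and solves the problem there. It relies on Theorem A, on the Ghurye--Olkin theorem and its infinite-dimensional version, on group analogues of the Kac--Bernstein theorem, on theorems of Stein and Suslin, and on the theory of nuclear groups. We use none of these. Two finite differences show that $\mu_1$ and $\mu_2$ are factors of a Gaussian distribution. Any such factor behaves like a Gaussian distribution along the characters which are trivial on all circles (Lemma 3). What remains is elementary algebra.

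Several ingredients come from earlier work. Finite differences followed by Cram\'er's theorem form the classical route to the Skitovich--Darmois theorem, and Lemma 1 is a variant of the computation in \cite[Lemma 10.9]{Fbook}. The representation of a Gaussian distribution used in Lemma 2 is Feldman's \cite{F79}. Lemma 3 extends to groups with circles his analogue of Cram\'er's theorem \cite{F77}. The idea of studying factors on a Borel subgroup of full measure is also his; see, e.g., \cite[Lemma 2.8]{F24}. In the proof of Theorem 1, the induction in step 1$a$ follows \cite{FM11,FM18}, and the end of step 1$b$ is close to a lemma of \cite{F10}. We prove all that we take from these sources.

Apart from duality and structure theory \cite{HR} and basic measure theory \cite{P}, we quote two results. \emph{Cram\'er's theorem} \cite{C}: if the convolution of two distributions on $\R$ is normal, then both are normal, degenerate laws being counted as normal. \emph{Liouville's theorem}: a harmonic function on the plane whose absolute value is bounded by a polynomial is a polynomial.

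We now fix the notation. We write $Y$ for the character group of $X$, $(x,y)$ for the pairing, $c_X$ for the connected component of zero, and $b_Y$ for the union of all compact subgroups of $Y$. By the structure theory \cite[\S24]{HR}, $b_Y$ is the annihilator of $c_X$, and
\begin{equation}\label{str}
Y/b_Y\cong\R^a\times D,
\end{equation}
where $D$ is countable, discrete and torsion free. The dimension of $c_X$ is $a+\operatorname{rank}D$. Let $W$ be the subgroup of those $y\in Y$ which are trivial on every circle in $X$. Put $\Delta_h\psi(y)=\psi(y+h)-\psi(y)$. If $\psi$ is even and $\psi(0)=0$, then $\Delta_h^2\psi(-h)=2\psi(h)$. Hence $\Delta_h^2\psi$ is constant if and only if
\begin{equation}\label{par}
\psi(y+h)+\psi(y-h)=2\psi(y)+2\psi(h)\quad\text{for all } y\in Y.
\end{equation}

By a \emph{quadratic form} we mean a continuous function $\varphi\ge0$ on $Y$ which satisfies (\ref{par}) for every $h$. Equivalently, $\varphi(y)=\varphi(y,y)\ge0$ for a continuous symmetric biadditive real function $\varphi(u,v)$. Continuous homomorphisms $Y\to\R$ vanish on $b_Y$, so quadratic forms are $b_Y$-invariant.

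The characteristic function of $\mu$ is $\hat\mu(y)=\int(x,y)\,d\mu(x)$. We write $\bar\mu$ for the image of $\mu$ under $x\mapsto-x$, and $E_x$ for the unit mass at $x$. The class $\Gamma(X)$ of Gaussian distributions consists of those $\gamma$ for which $\hat\gamma(y)=(x,y)e^{-\varphi(y)}$, with $x\in X$ and a quadratic form $\varphi$ \cite[Ch.~IV]{P}. If $x=0$, then $\gamma$ is called symmetric. A distribution $\mu$ is a \emph{factor} of $\gamma$ if $\gamma=\mu*\nu$ for some distribution $\nu$.

\bigskip

\noindent\textbf{2. Reduction to factors of a Gaussian distribution}

\bigskip

\noindent In this section $X$ may have any number of circles. Let $\xi_1,\xi_2$ be independent, with distributions $\mu_1,\mu_2$, and let $\varepsilon$ be the automorphism of $Y$ adjoint to $\delta$. Computing $\mathbf{E}[(L_1,u)(L_2,v)]$, we see that the independence of $L_1$ and $L_2$ is equivalent to
\begin{equation}\label{SD}
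\hat\mu_1(u+v)\hat\mu_2(u+\varepsilon v)=\hat\mu_1(u)\hat\mu_2(u)\hat\mu_1(v)\hat\mu_2(\varepsilon v),\quad u,v\in Y.
\end{equation}
If $\hat\mu_j$ has no zeros, write $\hat\mu_j=l_je^{-\psi_j}$ with $|l_j|=1$ and $\psi_j\ge0$. The function $\psi_j$ is continuous and even, and $\psi_j(0)=0$. Taking absolute values in (\ref{SD}) gives
\begin{equation}\label{add}
\psi_1(u+v)+\psi_2(u+\varepsilon v)=P(u)+Q(v),
\end{equation}
where $P=\psi_1+\psi_2$ and $Q=\psi_1+\psi_2\circ\varepsilon$.

\medskip

\textbf{Lemma 1.} \textit{Suppose that $\hat\mu_1,\hat\mu_2$ have no zeros and satisfy $(\ref{SD})$. Then $\Delta_h\Delta_z\psi_j$ is constant for all $h\in Y$ and $z\in(I-\varepsilon)Y$, and $P$ is a quadratic form. In particular, $\mu_1$ and $\mu_2$ are factors of a symmetric Gaussian distribution.}

\textbf{Proof.} Replace $(u,v)$ in (\ref{add}) by $(u+k,v-k)$, subtract (\ref{add}), and apply $\Delta_h$ in the variable $u$. The result is
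$$\Delta_h\Delta_{(I-\varepsilon)k}\psi_2(u+\varepsilon v)=\Delta_h\Delta_kP(u).$$
The points $u$ and $u+\varepsilon v$ can be chosen independently, so both sides are constant. This proves the claims about $\psi_2$ and $P$, and hence the claim about $\psi_1=P-\psi_2$. Finally, $\mu_1*\bar\mu_1*\mu_2*\bar\mu_2$ has the characteristic function $e^{-2P}$. $\Box$

\medskip

To study such factors, we show that each character in $W$ has an additive logarithm on a subgroup of full Gaussian measure.

\medskip

\textbf{Lemma 2.} \textit{Let $\hat\gamma=e^{-\varphi}$, where $\varphi$ is a quadratic form, and let $w\in W$. There are a Borel subgroup $G\subset X$ with $\gamma(G)=1$ and a Borel homomorphism $\lambda:G\to\R$ such that $(x,w)=e^{i\lambda(x)}$ on $G$ and, for all $y\in Y$ and $s\in\mathbb{C}$,}
\begin{equation}\label{log}
\int_G(x,y)e^{is\lambda(x)}d\gamma(x)=\exp\{-\varphi(y)-2s\varphi(y,w)-s^2\varphi(w)\}.
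\end{equation}

\textbf{Proof.} In (\ref{str}), list a basis of $\R^a$ and a maximal independent subset of $D$ as a finite or infinite sequence $(e_k)$. Let $c_k(y)$ be the coordinates of $y+b_Y$ with respect to it. On a compact subset of $Y$ all but finitely many $c_k$ vanish. Let $V$ be the space of all real sequences $t=(t_k)$ with the product topology. The formulas
$$\langle t,y\rangle=\sum_k t_kc_k(y),\qquad (pt,y)=e^{i\langle t,y\rangle}$$
define a continuous homomorphism $p:V\to X$. Give $V$ the centred normal law $\rho$ with covariance matrix $(2\varphi(e_k,e_m))$. The variables $\langle t,u\rangle$ and $\langle t,v\rangle$ are then jointly normal with covariance $2\varphi(u,v)$. In particular, $p(\rho)=\gamma$.

Suppose that $pt=0$. The homomorphism $\theta\mapsto p(\theta t)$ of $\R$ has period $1$, so its image is zero or a circle. As $w\in W$, we get $e^{i\theta\langle t,w\rangle}=1$ for all $\theta$, that is, $\langle t,w\rangle=0$. Thus $\lambda(pt)=\langle t,w\rangle$ is a well-defined homomorphism on $p(V)$.

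Since $V$ is a Polish space, $\rho$ is carried by a $\sigma$-compact set, and hence by the $\sigma$-compact subgroup $V_0$ which this set generates. Restrict $\lambda$ to $G=p(V_0)$. For closed $C\subset\R$ the set $\lambda^{-1}(C)=p(\{t\in V_0:\langle t,w\rangle\in C\})$ is $\sigma$-compact, so $G$ and $\lambda$ are Borel. The left side of (\ref{log}) is $\int\exp\{i\langle t,y\rangle+is\langle t,w\rangle\}\,d\rho(t)$, which equals the right side. $\Box$

\medskip

\textbf{Lemma 3.} \textit{Let $\mu$ be a factor of a symmetric Gaussian distribution on $X$, and write $\hat\mu=le^{-\psi}$ with $|l|=1$, $\psi\ge0$. Then for all $y\in Y$ and $w\in W$}
\begin{equation}\label{key}
l(y+w)=l(y)l(w),\qquad \psi(y+w)+\psi(y-w)=2\psi(y)+2\psi(w).
\end{equation}
\textit{In particular, if $X$ has no circles, then $\mu\in\Gamma(X)$.}

\textbf{Proof.} Let $\mu*\nu=\gamma$ and $\hat\gamma=e^{-\varphi}$. Fix $y$ and $w$, and take $G$ and $\lambda$ from Lemma 2. Since $\int\mu(G-x)\,d\nu(x)=1$, we have $\mu(G-x)=1$ for some $x$. Replacing $\mu,\nu$ by $\mu*E_x,\nu*E_{-x}$ does not affect (\ref{key}). So we may assume that $\mu(G)=1$, and then $\nu(G)=\gamma(G)=1$. The convolution $\lambda(\mu)*\lambda(\nu)=\lambda(\gamma)$ is normal. By Cram\'er's theorem $\lambda(\mu)$ and $\lambda(\nu)$ are normal. Hence
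$$F_y(s)=\int_G(x,y)e^{is\lambda(x)}d\mu(x)$$
is an entire function, and $F_0(s)=\exp\{ibs-cs^2\}$ with $b\in\R$, $0\le c\le\varphi(w)$. For $s=\sigma+i\tau$ we have
$$|F_y(s)|\le F_0(i\tau)=|F_0(s)|e^{c\sigma^2}.$$
So the entire function $R_\mu=F_y/F_0$ satisfies $|R_\mu(s)|\le e^{\varphi(w)\sigma^2}$. The function $R_\nu$ built from $\nu$ obeys the same bound, and by (\ref{log})
$$R_\mu(s)R_\nu(s)=\exp\{-\varphi(y)-2s\varphi(y,w)\}.$$
It follows that $R_\mu$ has no zeros and that $\bigl|\log|R_\mu(s)|\bigr|\le C(1+\sigma^2)$ for some constant $C$. By Liouville's theorem $\log|R_\mu|$ is a polynomial in $\sigma,\tau$. It is bounded on each vertical line, so it depends on $\sigma$ only. Being harmonic, it is affine in $\sigma$. Therefore $R_\mu(s)=R_\mu(0)e^{\beta s}$ with \emph{real} $\beta$. At $s=\pm1$ this reads
$$\hat\mu(y\pm w)=\hat\mu(y)\hat\mu(\pm w)e^{\pm\beta},$$
which gives (\ref{key}). If $X$ has no circles, then $W=Y$, and (\ref{key}) says that $l$ is a character and $\psi$ is a quadratic form. $\Box$

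\bigskip

\noindent\textbf{3. The Skitovich--Darmois theorem for groups with one circle}

\bigskip

\noindent A continuous homomorphic image of $\T$ is zero or a circle. So the group $\R^a\times K\times\T$ of Statement B has exactly one circle, and the next theorem applies to it.

\medskip

\textbf{Theorem 1.} \textit{Let $X$ be a second countable locally compact Abelian group with exactly one circle $\T$, and let $\delta$ be a topological automorphism of $X$. Let $\xi_1,\xi_2$ be independent $X$-valued random variables whose distributions $\mu_1,\mu_2$ have non-vanishing characteristic functions. Suppose that $\xi_1+\xi_2$ and $\xi_1+\delta\xi_2$ are independent.}

(i) \textit{If $\delta|_\T=-I$, then $\mu_j=\gamma_j*\pi_j$ for some $\gamma_j\in\Gamma(X)$ and signed measures $\pi_j$ on $\Z(2)\subset\T$ with $\pi_1*\pi_2=E_0$.}

(ii) \textit{If $\delta|_\T=I$ and $c_X$ has finite dimension, then $\mu_1,\mu_2\in\Gamma(X)$.}

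(iii) \textit{If $\delta|_\T=I$, then, whatever the dimension, $\mu_1*\mu_2\in\Gamma(X)$ and the images of $\mu_1,\mu_2$ in $X/\T$ are Gaussian.}

\textbf{Proof.} Each $y\in Y$ restricts to $\T$ as $z\mapsto z^{n(y)}$. This defines a continuous epimorphism $n:Y\to\Z$ with kernel $W$, and $n\circ\varepsilon=\pm n$ according as $\delta|_\T=\pm I$. Fix $y_0$ with $n(y_0)=1$, so that $Y=W\times\Z y_0$.

By Lemmas 1 and 3, the functions $l_j,\psi_j$ satisfy (\ref{key}). Hence some character of $Y$ agrees with $l_j$ on $W$ and at $y_0$. Shifts of $\mu_j$ change neither the hypotheses nor the conclusions, so we may assume that this character is trivial. Then by (\ref{key})
$$l_j(y)=m_j(n(y)),\qquad m_j(0)=m_j(\pm1)=1,\qquad m_j(-k)=\overline{m_j(k)},$$
for some functions $m_j$ on $\Z$.

\textbf{1.} Let $\delta|_\T=-I$.

\textbf{1a.} Equation (\ref{SD}) with $u=ky_0$, $v=\pm y_0$ gives
$$m_1(k\pm1)\,m_2(k\mp1)=m_1(k)\,m_2(k).$$
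By induction $m_1=m_2=1$. Thus $\hat\mu_j=e^{-\psi_j}$.

\textbf{1b.} Let $H=\{y:n(y)\text{ is even}\}$. Since $n((I-\varepsilon)y_0)=2$, each $h\in H$ can be written as $w+z$ with $w\in W$, $z\in(I-\varepsilon)Y$. Then
$$\Delta_h^2\psi_j(y)=\Delta_w^2\psi_j(y)+2\Delta_w\Delta_z\psi_j(y+w)+\Delta_z^2\psi_j(y+2w).$$
The first term is constant by (\ref{key}), and the other two by Lemma 1. So $\psi_j$ satisfies (\ref{par}) for every $h\in H$. As $2Y\subset H$, the function $\varphi_j(y)=\psi_j(2y)/4$ is a quadratic form. It equals $\psi_j$ on $H$, by (\ref{par}) with $y=h$.

The difference $r=\psi_j-\varphi_j$ is also constant on the other coset $y_0+H$. Indeed, put $g(h)=r(y_0+h)-r(y_0)$ for $h\in H$. Then $g(0)=0$, and (\ref{par}) gives
$$g(h+h')+g(h-h')=2g(h).$$
Taking $h=0$ shows that $g$ is odd. Interchanging $h,h'$ and adding then shows that $g$ is additive. Since $r$ is even, $g(h)=g(-2y_0-h)=-g(2y_0)-g(h)$. So $g$ is constant, and hence zero.

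Let $\kappa_j$ be the value of $\psi_j-\varphi_j$ on $y_0+H$. Let $\zeta$ be the element of order $2$ in $\T$, so that $(\zeta,y)=(-1)^{n(y)}$. We have shown that $\mu_j=\gamma_j*\pi_j$, where
$$\hat\gamma_j=e^{-\varphi_j},\qquad \pi_j=\tfrac12(1+e^{-\kappa_j})E_0+\tfrac12(1-e^{-\kappa_j})E_\zeta.$$
Since $P$ is a quadratic form, $\varphi_1+\varphi_2=P$. Hence $\kappa_1+\kappa_2=0$ and $\pi_1*\pi_2=E_0$. This proves (i).

\textbf{2.} Let $\delta|_\T=I$.

\textbf{2a.} Equation (\ref{SD}) now gives $m_1(k+1)m_2(k+1)=m_1(k)m_2(k)$. So $l_1l_2=1$ and $\hat\mu_1\hat\mu_2=e^{-P}$. The image of $\mu_j$ in $X/\T$ has the characteristic function $\hat\mu_j|_W$, and is Gaussian by (\ref{key}). This proves (iii).

\textbf{2b.} Suppose that $c_X$ has finite dimension. We look for a character $y_*$ with $n(y_*)\ne0$ and $P(y_*)=0$. Put $S=I-\varepsilon$. Then $n\circ S=0$, and (\ref{add}) with $u=-v$ gives
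\begin{equation}\label{mono}
P(v)\le P(v)+Q(v)=\psi_2(Sv)\le P(Sv).
\end{equation}
The maps $P$, $n$ and $S$ pass to $Y/b_Y=\R^a\times D$, and we compute in this group. On its connected component $\R^a$ the map $n$ vanishes and $S$ is a linear operator. Since $D$ has finite rank, some finite sum $\sum_{i\ge k}q_iS^iy_0$, with $k\ge0$, $q_i\in\Z$ and $q_k\ne0$, lies in $\R^a$. For $y_1=\sum_{i\ge k}q_iS^{i-k}y_0$ we thus have $n(y_1)=q_k$ and $S^ky_1\in\R^a$. As $S^a(\R^a)=S^{a+k}(\R^a)$, there is $s\in\R^a$ with $S^{a+k}(y_1-s)=0$. By (\ref{mono}), $P(y_1-s)=0$. Take for $y_*$ any representative of $y_1-s$.

Now $|\hat\mu_j(y_*)|=1$. So, after a shift, each $\mu_j$ is supported in the closed subgroup $X'=\{x:(x,y_*)=1\}$. Since $n(y_*)\ne0$, this subgroup does not contain $\T$, and therefore has no circles. The distribution $\mu_1*\bar\mu_1*\mu_2*\bar\mu_2$ is symmetric Gaussian on $X'$, because its characteristic function $e^{-2P}$ passes to the factor-group of $Y$ dual to $X'$. By Lemma 3 the distributions $\mu_j$ are Gaussian on $X'$, and hence on $X$. This proves (ii). $\Box$

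\bigskip

\noindent\textbf{4. A counterexample on a group of infinite dimension}

\bigskip

\noindent We show that the assumption on the dimension cannot be removed from Theorem 1(ii). The example uses the fact, which goes back to Marcinkiewicz \cite{M}, that a Gaussian distribution on $\T$ can have non-Gaussian factors. We multiply two Gaussian characteristic functions by mutually reciprocal functions, as is done on $\T^2$ in \cite{MF} and \cite[Theorem 3.1]{F24}. The quadratic forms are built from the numbers $4^{k^2}$. These are the moments of a log-normal law, Stieltjes' example of an indeterminate moment problem \cite{S}.

\medskip

\textbf{Theorem 2.} \textit{There exist a second countable compact connected Abelian group $K$ without circles, a topological automorphism $\delta$ of $X=K\times\T$ with $\delta|_\T=I$, and independent $X$-valued random variables $\xi_1,\xi_2$ with positive characteristic functions, with the following properties. The forms $\xi_1+\xi_2$ and $\xi_1+\delta\xi_2$ are independent. Neither of the distributions of $\xi_1,\xi_2$ is Gaussian, or even the convolution of a Gaussian distribution with a signed measure on a finite subgroup.}

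\textbf{Proof.} Let $Y$ be the discrete group of all finitely supported sequences $y=(y_k)_{k\in\Z}$ of rational numbers for which
$$n(y)=\sum_k(-1)^ky_k$$
is an integer. Then $Y\cong W\times\Z$, where $W=\operatorname{Ker}n$ is a countable vector space over $\mathbb{Q}$. The character group $K$ of $W$ is second countable, compact, connected and torsion free, so it has no circles. The character group of $Y$ is $X=K\times\T$, with $(z,y)=z^{n(y)}$ for $z\in\T$. Put $(\varepsilon y)_k=-y_{k-1}$. Then $n\circ\varepsilon=n$. Hence $\varepsilon$ is an automorphism of $Y$, and its adjoint $\delta$ satisfies $\delta|_\T=I$.

Define symmetric biadditive functions
$$\varphi_1(u,v)=15\sum_{k,m}4^{(k+m+1)^2}u_kv_m,\qquad \varphi_2(u,v)=15\sum_{k,m}4^{(k+m)^2}u_kv_m,$$
and put $\varphi_j(y)=\varphi_j(y,y)$. We claim that
\begin{equation}\label{ex}
\varphi_1(u,v)+\varphi_2(u,\varepsilon v)=0,\qquad \varphi_j(y)\ge3n(y)^2.
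\end{equation}
The equality follows by shifting the index $m$. For the inequality put $d=2-j$ and $b_k=2^{(2k+d)^2}y_k$. We have
$$(2k+d)^2+(2m+d)^2=2(k+m+d)^2+2(k-m)^2,\qquad \sum_{i\ne0}4^{-i^2}\le\tfrac23.$$
Using $2|b_kb_m|\le b_k^2+b_m^2$, we get
$$\varphi_j(y)=15\sum_{k,m}4^{-(k-m)^2}b_kb_m\ge15\bigl(1-\tfrac23\bigr)\sum_kb_k^2=5\sum_kb_k^2.$$
On the other hand, the Cauchy--Schwarz inequality gives
$$n(y)^2\le\sum_k4^{-(2k+d)^2}\sum_kb_k^2\le\tfrac53\sum_kb_k^2.$$
This proves (\ref{ex}).

Thus $\varphi_j(y)-3n(y)^2$ is a quadratic form. Let $\gamma_j$ be the corresponding symmetric Gaussian distribution. Put $r(\pm1)=1$, put $r(k)=0$ for all other integers $k$, and let $g_j(k)=\exp\{-3k^2+(-1)^jr(k)\}$. The function $g_j$ is even, $g_j(0)=1$, and
$$\sum_{k\ne0}g_j(k)\le2\sum_{k\ge1}e^{-2k}<1.$$
So $\sum_kg_j(k)z^{-k}$ is the density of a distribution $\omega_j$ on $\T$. Let $\xi_1,\xi_2$ be independent, with distributions $\mu_j=\gamma_j*\omega_j$. Then
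$$\hat\mu_j(y)=\exp\{-\varphi_j(y)+(-1)^jr(n(y))\}.$$
Substitute these functions in (\ref{SD}). On each side the terms containing $r$ cancel, since $n\circ\varepsilon=n$. The remaining terms agree by the equality in (\ref{ex}). Hence the two linear forms are independent.

Finally, suppose that $\mu_j=\gamma*\pi$, where $\gamma\in\Gamma(X)$ and $\pi$ is a signed measure on a finite subgroup. Take $y$ with $n(y)=1$. Then $\log|\hat\pi(ky)|=ck^2+(-1)^jr(k)$ for some real $c$ and all $k\in\Z$. The left side is periodic in $k$. So $c=0$ and $r$ is periodic, which is false. $\Box$

\medskip

\textbf{Remark 1.} The example locates the gap in \cite{FM18}. In case 1 of the proof of Theorem 3 there, the problem is reduced to the situation where $I-\varepsilon$ is injective on $\R^b$, and is therefore invertible on $\R^b$. Cases 2$a$ and 2$b$ proceed by analogy, with the space of finitely supported real sequences in place of $\R^b$. On that space an injective operator need not be onto. In our example $I-\varepsilon$ is injective on $Y\otimes\R$ and maps it into the proper subspace $W\otimes\R$. Its restriction to $W\otimes\R$ is therefore injective but not onto. Theorem 2 shows that the conclusion of case 2$a$ can fail, while Theorem 1(i) shows that the conclusion of case 2$b$ is correct.

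\end{document}
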